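# Doubly protected estimation of the marginal mean with missing responses and symmetric errors without moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a regression model with responses missing at random. The errors are symmetric and independent of the covariates, but otherwise arbitrary, and the range of the regression function has a known bounded length. The target is the mean of the regression function, which equals the mean of the response whenever the latter exists. We propose estimators that resist outliers and are doubly protected. They use fits of the regression function and of the probability of response, computed from an independent sample, with the second fit bounded away from zero. The errors of the two fits enter only through their product.

If a fraction $\eta$ of the $n$ observations is corrupted and $u=n^{-1/2}+\eta$ is small, the remaining error is of order $u\log(1/u)/\log\log(1/u)$. This is the minimax rate over the symmetric error laws that put mass at least $3/4$ on a given interval. Without corruption, and when the product is negligible, a one-step version is asymptotically normal after studentization for every nondegenerate symmetric error law. With data-driven tuning it attains, for a family that includes the normal, Student and stable laws, the rate that is optimal when the error law is known. For uncorrupted Cauchy errors this rate is $\sqrt{\log\log n/n}$.

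*AMS Subject Classification:* Primary 62G35, Secondary 62G20, 62D10.

*Key words and phrases:* Deconvolution, Double protection, Heavy tails, Minimax rates, Missing at Random, Robust estimation.

## 1 Introduction

Let a real response and its covariates be related through

$$y_i=m(\mathbf x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

where the errors are independent of the covariates and have a distribution $G$ that is symmetric about zero. The partially linear model is a typical working model for $m$. As usual in robust statistics, $G$ need not have moments. Some responses are missing at random, and we wish to estimate

$$\theta=E\,m(\mathbf x).$$

This parameter is the marginal mean $E(y)$ when the errors have a mean, and it remains well defined when they do not.

The classical estimator of $\theta$ is the augmented inverse probability weighted mean (Robins, Rotnitzky and Zhao, 1994). It is *doubly protected*: it is consistent if either the regression model or the model for the probability of response is correct (Scharfstein, Rotnitzky and Robins, 1999). However, one outlier can ruin it, and it is inconsistent under Cauchy errors.

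Bianco, Boente, González-Manteiga and Pérez-González (2008) replaced means by $M$-estimators, which are Fisher-consistent for $\theta$ when $m(\mathbf x)$ is also symmetric. In their Section 4.1 they tried several ways of recovering double protection. Each needs an identity that holds for the linear score but, in general, not for a bounded one.

Later work changed the target. Sued and Yohai (2013) estimate robust functionals of the law of $y$, and Molina *et al.* (2017) and Bianco *et al.* (2020) give doubly protected estimators of its quantiles and $M$-functionals. When $m(\mathbf x)$ is skewed, these parameters generally differ from $\theta$ and vary with $G$. General robust estimators of a mean keep the target, but they need moments and lose a power of $n$ when only a moment of order below two is available (Devroye *et al.*, 2016).

We show that resistance to outliers, double protection and the classical target are compatible, and we determine the price. Suppose that the range of $m$ has a known bounded length and that the two working models are fitted on an independent sample. Apart from the usual product of the errors of the fits, the results are as follows.

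- With a fraction $\eta$ of outliers, $\theta$ can be estimated at the rate $n^{-1/2}+\eta$ times a logarithmic factor, whatever the symmetric law $G$. We find the exact order of this factor in the worst case (Theorems 4.1 and 4.3).
- Without outliers, one estimator gives asymptotically valid normal confidence intervals for every nondegenerate symmetric $G$. It is equivalent to the classical estimator when $G$ has a finite variance (Theorem 4.2).
- Under regularity conditions met by the usual error laws, we find the minimax rate at each $G$ and attain it without knowing $G$ or $\eta$ (Theorems 5.1 and 5.2). The rate depends on the smoothness of $G$ as well as on its tails. For example, among non-normal stable laws, the root-$n$ rate is attainable exactly when the index is *below* one.

Our first estimator looks for a distribution that makes the residuals symmetric. This idea is due to Hunter, Wang and Hettmansperger (2007), who used it for identifiable mixtures with a fixed number of components; see also Bordes, Mottelet and Vandekerkhove (2006). Delaigle and Hall (2016) use the phase of the characteristic function for deconvolution with unknown symmetric errors. In our problem the mixing distribution is arbitrary and is not identified, although its mean is.

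Linear functionals of a mixing distribution under *known* noise are studied by Butucea and Comte (2009) and Pensky (2017); the latter estimates moments when the noise has moments. Novikov, Steurer and Tiegel (2023) dispense with moments when the whole distribution is symmetric. The closest problem that we know is the two-sample location problem of Diakonikolas *et al.* (2023), to which we return in Section 4.1.

The estimators are defined in Section 2 and their computation is summarized in Section 3. Section 4 contains the results valid for all symmetric errors, and Section 5 those that adapt to the error law. Section 6 collects some final remarks. All proofs are in the Appendix.

## 2 Proposals

We observe i.i.d. triplets $(\delta_iy_i,\mathbf x_i,\delta_i)$, where $\delta_i=1$ if $y_i$ is available and $\delta_i=0$ otherwise. Under (1), missingness at random means that $\epsilon_i$ is independent of $(\mathbf x_i,\delta_i)$. Put $p(\mathbf x)=P(\delta=1\mid\mathbf x)$.

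Let $\widehat m$ and $\widehat p$ be fits of $m$ and $p$ that are independent of this sample, as in Chernozhukov *et al.* (2018). Either may be inconsistent. Expectations are conditional on the fits. We let $B$ be a known bound on the lengths of the ranges of $m$ and $\widehat m$.

We write $\Delta_z$ for the point mass at $z$, $\check\mu$ for the reflection of a measure $\mu$ about zero, and $\varphi_\mu(t)=\int e^{ity}d\mu(y)$, with $\varphi=\varphi_G$. Huber's score is $\psi_s(y)=\max\{-s,\min(y,s)\}$.

Define the residuals $r_i=y_i-\widehat m(\mathbf x_i)$ and the weights $w_i=\delta_i/\widehat p(\mathbf x_i)$. Let $\overline m$ and $\overline w$ be the averages of the $\widehat m(\mathbf x_i)$ and of the $w_i$, and put

$$\widehat F=\frac1{n\overline w}\sum_{i=1}^n w_i\Delta_{r_i}.$$

The classical estimator is $\widehat\theta_{\rm CL}=\overline m+\int y\,d\widehat F(y)$. The population counterpart of $\widehat F$ is

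$$F=Q_0*G,\qquad Q_0(S)=\frac{E\{w\,I_S(m(\mathbf x)-\widehat m(\mathbf x))\}}{E(w)} .$$

We keep $\overline m$ and look for a better estimator of the mean $\mu_0$ of $Q_0$.

### 2.1 The minimum asymmetry estimator

For a signed measure $\mu$ of total mass zero, let

$$\|\mu\|=\sup_{z}\Big|\int\psi_1(y-z)\,d\mu(y)\Big|+\Big(\int\frac{|\varphi_\mu(t)|^2}{1+t^2}\,dt\Big)^{1/2}.$$

This norm is invariant under reflection, and convolution with a probability does not increase it. The *asymmetry* of a distribution $H$ is $\mathcal A(H)=\|H-\check H\|$. Note that $\mathcal A(F*\check Q_0)=0$.

Let $\mathcal Q$ be the set of distributions whose support has diameter at most $2B$. Choose $\widehat Q\in\mathcal Q$ that minimizes $\mathcal A(\widehat F*\check Q)$ to within $1/n$. The criterion is weakly continuous in $Q$, so a measurable choice exists. If $\widehat\mu$ is the mean of $\widehat Q$, our first estimator is

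$$\widehat\theta_0=\overline m+\widehat\mu .$$

### 2.2 The one-step estimator

A *tuning* consists of a number $L\ge1$, an integer $k\ge1$ and numbers

$$h_1\ge\dots\ge h_k\ge L/k,\qquad \sum_{j=1}^k h_j\le 2L .$$

With $U_0,\dots,U_k$ independent and uniform on $[-1,1]$, put

$$V=LU_0+8\sum_{j=1}^kh_jU_j,\qquad g(y)=E\,\psi_{20L}(y+V).$$

Since $V$ is symmetric and $|V|\le17L$, differentiation shows that $g(y)=E\,\psi_{20L+V}(y)$. Thus $g$ is an average of Huber scores with cut-offs in $[3L,37L]$. It is odd, nondecreasing, and equal to the identity on $[-3L,3L]$. The one-step estimator is

$$\widehat\theta=\widehat\theta_0+\psi_{n^{-1/4}}(\widehat\Gamma),\qquad \widehat\Gamma=\iint g(y-z)\,d\widehat F(y)\,d\widehat Q(z). \tag{2}$$

## 3 Algorithm

- **Step A1** Compute $\widehat m$ and $\widehat p$ from an independent sample by any robust method, such as the profile estimator of Bianco *et al.* (2008) for $m$. Clip $\widehat m$ to an interval of length $B$, and clip $\widehat p$ away from zero.
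- **Step A2** Compute $\widehat Q$ and $\widehat\theta_0$. For each position of the interval supporting $Q$, the criterion is convex in $Q$, so this step combines convex minimization with a search over one real parameter.
- **Step A3** Choose a tuning and compute (2). The *default tuning* is $L=\lceil\log n\rceil$, $k=\lceil\log n/\log L\rceil$ and $h_j=L/k$. A data-driven tuning is given in Section 5.
- **Step A4** Compute the sample variance $\widehat s^{\,2}$ of the values $\widehat m(\mathbf x_i)+w_i\,g(r_i-\widehat\mu)/\overline w$.

## 4 Main results

We use the following assumptions.

**A1** $\epsilon$ is independent of $(\mathbf x,\delta)$ and symmetric about zero. We denote by $\sigma>0$ any number such that $P(|\epsilon|>\sigma)\le1/4$.

**A2** For some $A>0$, $E\,p(\mathbf x)\ge A$ and $A\le\widehat p\le1$.

**A3** Each of $m$ and $\widehat m$ takes its values in an interval of length $B$.

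The estimators do not use $\sigma$, and the intervals in **A3** need not be known. An *$\eta$-corruption* of the sample replaces at most $\eta n$ triplets by arbitrary ones, which may depend on the whole sample. We put

$$u_n=n^{-1/2}+\eta,\qquad \ell(u)=\frac{\log(1/u)}{\log\log(1/u)},\qquad v(L)=\{1+E\min(\epsilon^2,L^2)\}^{1/2}.$$

Let $\theta^\star=E\,\widehat m(\mathbf x)+\mu_0$. Then $\theta^\star-\theta=\mathrm{Cov}(p/\widehat p,\,m-\widehat m)/E(p/\widehat p)$, and so

$$|\theta^\star-\theta|\le\zeta_n:=A^{-2}\,\|\widehat p-p\|_2\;\mathrm{sd}(\widehat m-m), \tag{3}$$

where the norm and the standard deviation refer to the law of $\mathbf x$. This is double protection: $\zeta_n\to0$ as soon as one of the two fits is consistent in $L^2$.

The smoothness of the errors enters through

$$\tau_j=\sup\{T:\ |\varphi(t)|\ge e^{-j}\text{ for all }|t|\le T\}\in(0,\infty].$$

For $0<u<1$, let $k(L,u)=\lceil 2\log(1/u)/\log L\rceil$ and

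$$\Lambda_G(u)=\min\Big\{L\in\{2,3,\dots\}:\ \sum_{j\le k(L,u)}\frac1{\tau_j}\le L\Big\}.$$

Every larger integer also satisfies the inequality in this definition. The function $\Lambda_G$ is nonincreasing, and $\Lambda_G(u^2)\le2\Lambda_G(u)$ because $k(2L,u^2)\le2k(L,u)$. For $|t|\le1/(2\sigma)$ we have $\varphi(t)\ge\frac34\cos\frac12-\frac14>e^{-1}$. Hence, for small $u$,

$$\tau_j\ge\frac1{2\sigma}\quad\text{and}\quad\Lambda_G(u)\le C_\sigma\,\ell(u). \tag{4}$$

**Theorem 4.1.** *Assume that **A1** to **A3** hold and let $0<\alpha<1$. There are $C$ and $u_0>0$, depending only on $A,B,\sigma$ and $\alpha$, such that the following holds if $u_n\le u_0$. For every $\eta$-corruption, with probability at least $1-\alpha$,*

$$|\widehat\theta_0-\theta|\le C\,u_n\Lambda_G(u_n)+\zeta_n .$$

*In particular, the first term is at most a constant times $u_n\ell(u_n)$.*

**Theorem 4.2.** *Assume that **A1** to **A3** hold with fixed $A$, $B$ and $G\ne\Delta_0$, that $\eta=0$, and that the default tuning is used.*

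*a) $\sqrt n(\widehat\theta-\theta^\star)/\widehat s\xrightarrow{D}N(0,1)$, and $\widehat s/v(\log n)$ is bounded away from zero and infinity in probability.*

*b) If $\zeta_n=o_P(v(\log n)/\sqrt n)$, the same holds with $\theta$ in place of $\theta^\star$.*

*c) If $E\epsilon^2<\infty$, then $\widehat\theta-\widehat\theta_{\rm CL}=o_P(n^{-1/2})$.*

The condition in b) holds for every $\widehat m$ when $\widehat p=p$. If the errors have infinite variance, then $v(\log n)\to\infty$. In that case it also holds whenever *either* fit is root-$n$ consistent in $L^2$, so the confidence interval is itself doubly protected.

The logarithmic factor in Theorem 4.1 cannot be improved. We say that $\rho$ is a *lower bound at $G$* if the following holds when $\mathbf x$ is uniform on $[0,1]$ and $p\equiv1$. For every estimator $\widetilde\theta$, which may use $G$ and $\eta$, there are a function $m$ with values in $[-B/2,B/2]$ and an $\eta$-corruption such that $P(|\widetilde\theta-\theta|\ge\rho)\ge1/3$. In this setting we may take $\widehat p=p$, so that $\zeta_n=0$.

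**Theorem 4.3.** *Given $B$ and $\sigma$, there are $c,u_0>0$ with the following property. If $u_n\le u_0$, there is a symmetric $G$ with $P(|\epsilon|>\sigma)\le1/4$ at which $c\,u_n\ell(u_n)$ is a lower bound.*

### 4.1 Some comments

The combinations considered in Section 4.1 of Bianco *et al.* (2008) need a location functional that gives the same value for $m(\mathbf x)$ and for $m(\mathbf x)+\epsilon$. Among monotone functionals, this requirement forces the target to be $\theta$. The proof uses an idea of Pomatto, Strack and Tamuz (2020).

**Proposition 4.1.** *Let $T$ be a functional that is monotone for the stochastic order and satisfies $T(\Delta_z)=z$. Assume that $T(Q*G)=T(Q)$ for all compactly supported $Q$ and all symmetric $G$. Then $T(Q)$ is the mean of $Q$ for every compactly supported $Q$.*

Assumption **A3** can be relaxed for the first estimator. The next result covers, for instance, a linear component with normal covariates.

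**Proposition 4.2.** *Assume that **A1** and **A2** hold. Redefine $\mathcal Q$ as one of the following classes:*

*a) the distributions whose $j$-th absolute central moment is at most $(B\sqrt j)^j$ for all $j\ge2$;*

*b) the distributions whose $q$-th absolute central moment is at most $B^q$, for a fixed integer $q\ge2$.*

*Suppose that $Q_0\in\mathcal Q$. For small $u_n$ and every $\eta$-corruption, with probability at least $1-\alpha$, the error $|\widehat\mu-\mu_0|$ is at most $Cu_n\ell(u_n)$ in case a) and at most $Cu_n^{1-1/q}$ in case b). The constants depend only on $A,B,\sigma,\alpha$ and $q$.*

If the law of $\widehat m(\mathbf x)$ also belongs to $\mathcal Q$, the same construction applied to the fitted values, with unit weights, estimates $E\,\widehat m(\mathbf x)$ at the same rate. It then replaces $\overline m$.

Symmetry is automatic in two-sample problems. Suppose that both arms of a randomized trial follow (1), with different regression functions and a common error law that need not be symmetric. Differences between randomly paired units then follow (1) with symmetric errors, and $\theta$ is the average treatment effect.

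Diakonikolas *et al.* (2023, Lemma 3.1) study this two-sample problem for signals of bounded variance and noise with an atom at zero. Their guarantee is uniform over noise laws with a given atom, and needs a sample size exponential in the inverse of the accuracy. For each fixed noise law, Proposition 4.2 b) with $q=2$ needs only the fourth power of that inverse.

Independence of the errors cannot be weakened to conditional symmetry. Let $\mathbf x$ be uniform on $[0,1]$. On $[0,1/4]$, let $m=B$ or $m=-B$, with errors uniform on $[-M,M]$. Elsewhere let $m=\epsilon=0$. Then $\theta=\pm B/4$, while the two laws of the data merge as $M\to\infty$.

## 5 Selection of the tuning constants

The default tuning is designed for the worst error law. A better one can be read from the characteristic function of the residuals. Put

$$\widehat b_j=\int_{1/\log n}^\infty I\big\{|\varphi_{\widehat F}(t)|<\tfrac32e^{-j}\big\}\,\frac{dt}{t^2},\qquad L_0=\big\lceil\max\{100,\ e^2(4B+1)^2\}\big\rceil .$$

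The *data-driven tuning* takes for $L$ the smallest integer $L\ge L_0$ such that $\sum_{j\le k}\widehat b_j\le L$, where $k=k(L,n^{-1/2})$. It then sets $h_j=\widehat b_j+L/k$. We need two further conditions.

**A4** $|\varphi|$ is nonincreasing on $[0,\infty)$.

**A5** For some $b\ge1$, $-\log|\varphi(t)|\asymp|t|^b$ as $|t|\to\infty$. For some $a>0$, the density $\gamma$ of $G$ satisfies $\gamma(y)\le C(1+|y|)^{-1-a}$. If the variance is infinite, the reverse inequality also holds, with the same $a$ and another constant.

Every scale mixture of normal laws satisfies **A4**. Define

$$\rho_n(G)=\frac{v(\Lambda_G(u_n))}{\sqrt n}+\eta\,\Lambda_G(u_n).$$

**Theorem 5.1.** *Assume that **A1** to **A4** hold, let $0<\alpha<1$, and use the data-driven tuning. There are $C$ and $u_0>0$, depending only on $A,B,G$ and $\alpha$, such that the following holds if $u_n\le u_0$. For every $\eta$-corruption, with probability at least $1-\alpha$,*

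$$|\widehat\theta-\theta|\le C\rho_n(G)+\zeta_n .$$

**Theorem 5.2.** *Let $G$ be symmetric and satisfy **A4**. Assume that either $\sum_j1/\tau_j<\infty$ or **A5** holds. There are $c,u_0>0$, depending only on $B$ and $G$, such that $c\,\rho_n(G)$ is a lower bound at $G$ whenever $u_n\le u_0$.*

If $\sum_j1/\tau_j<\infty$, then $\Lambda_G$ is bounded. Under **A4** and **A5** we have $\tau_j\asymp j^{1/b}$, and so

$$\Lambda_G(u)\asymp\log\log(1/u)\ \text{ if }b=1,\qquad \Lambda_G(u)\asymp\ell(u)^{1-1/b}\ \text{ if }b>1. \tag{5}$$

This gives Table 1.

| Error law | Minimax rate |
|---|---|
| Laplace; stable with index $a<1$ | $n^{-1/2}+\eta$ |
| Logistic; Student with more than 2 degrees of freedom | $n^{-1/2}+\eta\lambda$ |
| Cauchy | $\lambda^{1/2}n^{-1/2}+\eta\lambda$ |
| Stable with index $1<a<2$ | $\ell^{(a-1)(2-a)/(2a)}\,n^{-1/2}+\eta\,\ell^{1-1/a}$ |
| Normal | $n^{-1/2}+\eta\,\ell^{1/2}$ |
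| Slash | $\ell^{1/4}n^{-1/2}+\eta\,\ell^{1/2}$ |

Table 1: Minimax rates, with $\ell=\ell(u_n)$ and $\lambda=\log\log(1/u_n)$.

Without outliers, the hardest stable law has index $\sqrt2$. Under normal errors, no estimator has error $O(n^{-1/2}+\eta)$ uniformly over bounded regression functions. In this precise sense, the conflict between robustness and double protection noticed by Bianco *et al.* (2008) is real, but its size is only $\ell^{1/2}$.

## 6 Final comments

With independent symmetric errors and a regression function of bounded range, the classical marginal parameter can be estimated with double protection and resistance to outliers at nearly the parametric rate. No moments of the errors and no symmetry of the regression function are needed.

The results have some limits. They concern orders of magnitude and limit laws: the numerical constants are not optimized, and we have not studied small samples. The term $\zeta_n$ must be controlled by the choice of the fits. The lower bounds concern all bounded regression functions, as uniform protection against a wrong regression model requires. They do not exclude faster rates when that model is known to be correct.

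## 7 Appendix

Section 7.1 contains two lemmas, Section 7.2 proves the upper bounds and the propositions, and Section 7.3 proves the lower bounds. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 7.1 Two lemmas

Put $\omega=E(w)\in[A,1/A]$ and $d=\|\widehat F-F\|+\sup_y|(\widehat F-F)(-\infty,y]|$.

**Lemma 7.1.** *Under **A1** to **A3** there are $C$ and $u_0>0$, depending only on $A,B$ and $\alpha$, such that the following holds if $u_n\le u_0$. For any given $S\ge1$ and any $\eta$-corruption, with probability at least $1-\alpha$,*

$$d+|\overline m-E\widehat m|\le Cu_n,\qquad \sup_{0<s\le S}\Big|\int\psi_s(y-\mu_0)\,d(\widehat F-F)\Big|\le C\Big\{\frac{v(S)}{\sqrt n}+\eta S\Big\}.$$

*The bound on $d$ does not use **A3**.*

PROOF. For a bounded function $f$,

$$\int f\,d(\widehat F-F)=\frac1{\overline w}\cdot\frac1n\sum_{i=1}^nw_i\Big\{f(r_i)-\int f\,dF\Big\}. \tag{6}$$

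In the uncorrupted sample the summands are centered. Corruption changes their average by at most $4\eta\|f\|_\infty/A$. It changes $\overline w$ by at most $\eta/A$ and $\overline m$ by at most $\eta B$. Hence $\overline w\ge A/2$ with probability at least $1-\alpha/2$ when $u_n$ is small. By Markov's inequality, it remains to bound the uncorrupted averages in expectation. For $\overline m$ this is immediate.

For $f(y)=e^{ity}$ the variance of the average is at most $1/(A^2n)$, and we integrate this bound against $(1+t^2)^{-1}$.

Next consider the families $wI\{r\le y\}$ and $w\psi_s(r-\mu_0)$, $s\le S$. Their positive and negative parts are monotone in the parameter, so they form VC-subgraph classes of bounded index. Their envelopes are $1/A$ and $\{2B+\min(|\epsilon|,S)\}/A$. For such a class, the expected supremum of the centered averages is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). The same bound holds for $(\overline w-\omega)\int f\,dF$.

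Finally, the first term of $\|\widehat F-F\|$ is at most twice the Kolmogorov distance. □

Call a tuning *admissible* if $h_j\ge1/\tau_j$ for all $j\le k$. The next lemma is the main tool. It replaces the unknown, possibly heavy-tailed noise by the bounded noise $V$. Sums of uniform variables are used in a similar way in the Denjoy–Carleman theory (Hörmander, 1983, Section 1.3).

**Lemma 7.2.** *Fix an admissible tuning. Let $\nu$ be a finite signed measure of total mass zero with $\int|x|^kd|\nu|\le2R^k$. Put $N(x)=\nu(x,\infty)$, $N_V(x)=E\,N(x-V)$ and $D=\|\nu*G\|$. Then, with $C$ depending only on $\sigma$,*

$$\|N_V\|_\infty\le C\Big\{D+\Big(\frac{eR}L\Big)^k\Big\},\qquad \Big|\int x\,d\nu\Big|\le CL\Big\{D+\Big(\frac{eR}L\Big)^k\Big\}.$$

PROOF. The function $N$ is integrable, with Fourier transform $\varphi_\nu(t)/(it)$. We treat three ranges of frequencies.

*Low frequencies.* Let $t_0=1/\{4(\sigma+1)\}$. Take a Schwartz function $K$ whose Fourier transform has values in $[0,1]$, equals one on $[-t_0/2,t_0/2]$ and vanishes outside $[-t_0,t_0]$. Put $f=N*K$, and let $G'$ be the law of $\epsilon+U_0$. Then

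$$(N*G')(z)=\frac12\int\psi_1(y-z)\,d(\nu*G)(y),$$

so $\|f*G'\|_\infty\le CD$. Bernstein's inequality gives $\|f'\|_\infty\le t_0\|f\|_\infty$. Since $G'$ has mass at most $1/4$ outside $[-\sigma-1,\sigma+1]$,

$$\|f-f*G'\|_\infty\le(\sigma+1)\|f'\|_\infty+\tfrac12\|f\|_\infty\le\tfrac34\|f\|_\infty .$$

Therefore $\|f\|_\infty\le CD$. Let $\varphi_V$ be the characteristic function of $V$. By Fourier inversion,

$$\|N_V\|_\infty\le CD+\int_{|t|>t_0/2}\frac{|\varphi_\nu(t)\varphi_V(t)|}{|t|}\,dt,\qquad |\varphi_V(t)|\le\frac1{|t|}\prod_{j=1}^k\min\Big(1,\frac1{8h_j|t|}\Big).$$

*Middle frequencies.* Put $T=\max(1/h_k,\,t_0/2)$. If $t_0/2<|t|\le T$, let $j$ be the first index with $|t|\le1/h_j$. Admissibility gives $|\varphi(t)|\ge e^{-j}$, while the product above is at most $8^{1-j}$. Thus $|\varphi_V(t)|\le e|\varphi(t)|/|t|$. By the Cauchy–Schwarz inequality, this range contributes at most

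$$e\int_{|t|>t_0/2}|\varphi_\nu\varphi|\,t^{-2}dt\le CD .$$

*High frequencies.* We have $t_0/2\le T\le k$. By admissibility and (4), $|\varphi|\ge e^{-k}$ on $[-T,T]$. Hence

$$\frac1{2T}\int_{-T}^T|\varphi_\nu|^2dt\le e^{2k}\,\frac{1+T^2}{2T}\,D^2\le Cke^{2k}D^2 .$$

Let $P$ be the Taylor polynomial of $\varphi_\nu$ at zero of degree $k-1$, so that $|\varphi_\nu(t)-P(t)|\le2(R|t|)^k/k!$.

We use two standard facts about polynomials of degree less than $k$. By the Legendre expansion, $\max_{[-T,T]}|P|$ is at most $k$ times the root mean square of $P$ on $[-T,T]$. By the Chebyshev–Bernstein growth inequality, $|P(t)|\le(2|t|/T)^k\max_{[-T,T]}|P|$ for $|t|>T$. It follows that, for $|t|>T$,

$$|\varphi_\nu(t)|\le\Big(\frac{2|t|}T\Big)^k\Big\{Ck^{3/2}e^kD+(2k+2)\frac{(RT)^k}{k!}\Big\}.$$

Also $|\varphi_V(t)|\le(8h_k|t|)^{-k}/|t|$. Since $h_kT\ge1$, $h_k\ge L/k$ and $k!\ge(k/e)^k$,

$$\frac{|\varphi_\nu(t)\varphi_V(t)|}{|t|}\le\frac{4^{-k}}{t^2}\Big\{Ck^{3/2}e^kD+(2k+2)\Big(\frac{eR}L\Big)^k\Big\}.$$

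As $e<4$ and $T\ge t_0/2$, integration proves the first inequality.

For the second one, note that $\int x\,d\nu=\int N=\int N_V$. The interval $[-18L,18L]$ contributes at most $36L\|N_V\|_\infty$ to the last integral. Its complement contributes at most $\int_{|x|>L}|N|\le2L(R/L)^k$. □

### 7.2 Proofs of the upper bounds and of the propositions

We work on the event of Lemma 7.1, with $u_n$ small. Put

$$W=Q_0*\check{\widehat Q},\qquad \nu=W-\check W,\qquad\text{so that}\qquad\int x\,d\nu=2(\mu_0-\widehat\mu).$$

For every $Q$ we have $|\mathcal A(\widehat F*\check Q)-\mathcal A(F*\check Q)|\le2d$. Since $Q_0\in\mathcal Q$ and $\mathcal A(F*\check Q_0)=0$, the definition of $\widehat Q$ gives

$$D=\|\nu*G\|=\mathcal A(W*G)\le4d+1/n\le Cu_n. \tag{7}$$

PROOF OF THEOREM 4.1. If $x>\sigma+1$, then $E\psi_1(x+\epsilon)\ge\frac78-\frac18=\frac34$. If $W$ were supported in $(\sigma+1,\infty)$, we would have

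$$D\ge2\int\psi_1\,d(W*G)\ge3/2,$$

contradicting (7). The same applies to $(-\infty,-\sigma-1)$. The support of $W$ has diameter at most $4B$, so it lies in $[-R,R]$ with $R=4B+\sigma+1$.

Take $L=\max\{\Lambda_G(u_n),\lceil e^2R^2\rceil\}$, $k=k(L,u_n)$ and $h_j=1/\tau_j+L/k$. This is an admissible tuning, and $(eR/L)^k\le L^{-k/2}\le u_n$. Lemma 7.2 gives

$$|\widehat\mu-\mu_0|\le Cu_n\Lambda_G(u_n). \tag{8}$$

Combine this with Lemma 7.1, (3) and (4). □

By (8), for small $u_n$ the mean of $W$ lies in $[-1,1]$. Hence $W$ is supported in $[-4B-1,4B+1]$.

**Lemma 7.3.** *On the same event, for every admissible tuning with $L\ge e^2(4B+1)^2$ and $k=k(L,n^{-1/2})$, even one that depends on the data,*

$$\widehat\theta_0+\widehat\Gamma-\theta^\star=(\overline m-E\widehat m)+\int g(y-\mu_0)\,d(\widehat F-F)+\mathcal R,$$

*where $|\mathcal R|\le Cu_n\{|\widehat\mu-\mu_0|+L^{-1}+L\,P(|\epsilon|>2L)\}$.*

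PROOF. By (2), $\mathcal R=\mathcal R_1+\mathcal R_2$, where

$$\mathcal R_1=\int f\,d(\widehat F-F),\qquad f(y)=\int g(y-z)\,d\widehat Q(z)-g(y-\mu_0),$$

$$\mathcal R_2=\int g\,d(W*G)-\int x\,dW .$$

The function $g''$ is the difference of two translates of the density of $V$. Because of the summand $LU_0$, this density has total variation at most $1/L$. So $\|g''\|_1\le2$, and $g''$ has total variation at most $2/L$. A Taylor expansion in $z$ about $\widehat\mu$ gives

$$\|f'\|_1\le2|\widehat\mu-\mu_0|+4B^2/L .$$

Integration by parts gives $|\mathcal R_1|\le d\,\|f'\|_1$.

Next put $H(x)=E\psi_{20L}(x+\epsilon)-x$. This function is odd, and $H'(x)=-P(|x+\epsilon|>20L)$ almost everywhere. Moreover $E\,g(x+\epsilon)-x=E\,H(x+V)$. Hence

$$\mathcal R_2=\frac12\int E\,H(x+V)\,d\nu(x)=\frac12\int H'(x)N_V(x)\,dx .$$

The function $N_V$ vanishes outside $[-18L,18L]$, and on this interval $|H'|\le P(|\epsilon|>2L)$. With $R=4B+1$ we have $(eR/L)^k\le n^{-1/2}$. Lemma 7.2 and (7) then give $\|N_V\|_\infty\le Cu_n$, which completes the proof. □

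PROOF OF THEOREM 4.2. All bounds below are uniform in the fits, so we may treat them as a deterministic sequence. For the default tuning $h_j=L/k\to\infty$. By (4), the tuning is admissible for large $n$, and Lemma 7.3 applies. Since

$$L\,P(|\epsilon|>2L)\le v(L)\,P(|\epsilon|>2L)^{1/2}=o(v(L)),$$

we obtain $\mathcal R=o_P(v(L)/\sqrt n)$.

Put $\overline g=\int g(y-\mu_0)\,dF$. Then $\overline g=\int E\,H(z-\mu_0+V)\,dQ_0(z)$. As $x\mapsto E\,H(x+V)$ is odd, the bound on $H'$ gives $|\overline g|\le2B\,P(|\epsilon|>2L)\to0$. Define the centered variables

$$\xi_i=\widehat m(\mathbf x_i)-E\widehat m+w_i\{g(r_i-\mu_0)-\overline g\}/\omega,\qquad s_n^2=E\xi_1^2 .$$

Clearly $|\xi_i|\le CL$ and $s_n\le Cv(L)$.

For a lower bound on $s_n$, let $|x|\le2B\le L$. Conditioning on $|\epsilon|$ gives

$$\mathrm{Var}\,g(x+\epsilon)\ge\tfrac14E\{g(x+|\epsilon|)-g(x-|\epsilon|)\}^2\ge E\min(\epsilon^2,L^2).$$

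Condition on $(\mathbf x_1,\delta_1)$ and use $E(w^2)\ge\omega^2$. We get $s_n^2\ge E\min(\epsilon^2,L^2)\ge c\,v(L)^2$, where the last step uses $G\neq\Delta_0$.

By (6) and $\overline w-\omega=O_P(n^{-1/2})$,

$$\widehat\theta_0+\widehat\Gamma-\theta^\star=\frac1n\sum_{i=1}^n\xi_i+o_P(s_n/\sqrt n).$$

Lindeberg's condition holds because $L=o(\sqrt n)$. This expansion and (8) also give $\widehat\Gamma=O_P(\log n/\sqrt n)$. So the clipping in (2) is inactive with probability tending to one.

The values in Step A4 differ from $\xi_i+E\widehat m$ by at most $C(|\widehat\mu-\mu_0|+L|\overline w-\omega|+|\overline g|)=o_P(1)$, uniformly in $i$. Since $E\xi_1^4\le CL^2s_n^2$, Chebyshev's inequality gives $\widehat s/s_n\xrightarrow{P}1$. This proves a), and b) follows from (3).

For c), note that $\widehat\theta_{\rm CL}-\theta^\star=(\overline m-E\widehat m)+\int(y-\mu_0)\,d(\widehat F-F)$. Compare this with Lemma 7.3 and apply (6) to $f(y)=g(y-\mu_0)-(y-\mu_0)$. We have

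$$\int f^2dF\le E\big[(|\epsilon|+2B)^2I\{|\epsilon|>2L\}\big]\to0 .$$

Since $v$ is now bounded, the difference between the two estimators is $o_P(n^{-1/2})$. □

PROOF OF THEOREM 5.1. If $\eta>n^{-1/4}$, the result follows from Theorem 4.1, because $|\widehat\theta-\widehat\theta_0|\le n^{-1/4}$ and $u_n\le2\eta$. Assume from now on that $\eta\le n^{-1/4}$, so that $d\le Cn^{-1/4}$.

Let $k_0=k(L_0,n^{-1/2})$. Since $L_0\ge100$, we have $e^{2k_0}\le e^2n^{0.44}$. Let $\mathcal E$ be the set of $t\ge1/\log n$ at which $|\varphi_{\widehat F}(t)-\varphi_F(t)|>e^{-k_0}/2$. For large $n$,

$$\int_{\mathcal E}\frac{dt}{t^2}\le4e^{2k_0}(1+\log^2n)\,d^2\le\frac1{k_0}.$$

*Admissibility.* Let $j\le k_0$, $t>\tau_j$ and $t\notin\mathcal E$. By **A4**, $|\varphi_F(t)|\le|\varphi(t)|<e^{-j}$, and so $|\varphi_{\widehat F}(t)|<\frac32e^{-j}$. For large $n$ we have $\tau_j\ge1/\log n$. Hence $\widehat b_j\ge1/\tau_j-1/k_0$, and the selected tuning is admissible.

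*Size of $L$.* Outside $\mathcal E$, and for $j\le k_0$, the inequality $|\varphi_{\widehat F}(t)|<\frac32e^{-j}$ implies $|\varphi_F(t)|<2e^{-j}$. There is $t_1>0$, depending only on $G$ and $B$, such that $|\varphi_F|\ge2/e$ on $[0,t_1]$. For $t>t_1$, the number of $j\le k$ with $|\varphi_F(t)|<2e^{-j}$ is at most

$$2+\#\{j\le k:\tau_j<t\}+\log(1/|\varphi_{Q_0}(t)|).$$

Translate $Q_0$ to $[0,2B]$. Then $\varphi_{Q_0}$ is analytic and bounded by one in the upper half-plane, and $\varphi_{Q_0}(i)\ge e^{-2B}$. The Poisson–Jensen inequality gives

$$\int\frac{\log(1/|\varphi_{Q_0}(t)|)}{1+t^2}\,dt\le2\pi B .$$

Integrating the count against $t^{-2}$, we obtain $\sum_{j\le k}\widehat b_j\le C+\sum_{j\le k}1/\tau_j$ for all $k\le k_0$. The selected $L$ is therefore at most $\Lambda_G(n^{-1/2})+C$. Since $u_n^4\le n^{-1/2}$ for large $n$, it is at most the deterministic number $L^\star=C\Lambda_G(u_n)$.

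*Conclusion.* Apply Lemma 7.1 with $S=37L^\star$, recalling that $g$ is an average of scores $\psi_s$ with $s\le S$. Then apply Lemma 7.3, using $L\,P(|\epsilon|>2L)\le\min\{L,v(L)\}$ and $v(CL)\le Cv(L)$ for $C\ge1$. This gives

$$|\widehat\theta_0+\widehat\Gamma-\theta^\star|\le C\rho_n(G).$$

If $\eta\ge n^{-1/2}$, then $\widehat\theta_0$ satisfies the same bound by (8), and $\widehat\theta$ lies between $\widehat\theta_0$ and $\widehat\theta_0+\widehat\Gamma$. If $\eta<n^{-1/2}$, then $|\widehat\Gamma|\le C\log n/\sqrt n$, and the clipping is inactive. In both cases (3) completes the proof. □

PROOF OF PROPOSITION 4.1. Let $Z\sim Q$, take $z>EZ$, and put $X=Z-z$, with $|X|\le M$. Let $\Psi$ be the logistic distribution function, for which $|(\log\Psi')'|\le1$. For all $y$ and all sufficiently large $s$,

$$E\,\Psi(y-X/s)-\Psi(y)\ge\frac{\Psi'(y)}s\big\{-EX-M(e^{M/s}-1)\big\}>0 .$$

So, if $G$ is logistic with scale $s$, then $Q*G$ is stochastically smaller than $\Delta_z*G$. Hence $T(Q)=T(Q*G)\le T(\Delta_z*G)=z$. The case $z<EZ$ is symmetric. □

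PROOF OF PROPOSITION 4.2. Inequality (7) still holds, and the variance of $W$ is bounded. Suppose that the absolute value of the mean of $W$ exceeded a large constant. By Chebyshev's inequality, $W$ would put mass at least $15/16$ on $(\sigma+1,\infty)$ or on $(-\infty,-\sigma-1)$. As in the proof of Theorem 4.1, this would give $D>1$. So the mean of $W$ is bounded.

In case a), Lemma 7.2 applies with $R=C\sqrt k$. Take $L=C_1\ell(u_n)$, $k=\lfloor L/(2\sigma)\rfloor$ and $h_j=L/k$. This tuning is admissible by (4), and $(eR/L)^k\le(C/\sqrt L)^k\le u_n$ when $C_1$ is large.

In case b), apply the lemma with $k=q$, $R=C$, $L=u_n^{-1/q}$ and $h_j=L/q$. □

### 7.3 Proofs of the lower bounds

Let $I=[-B/2,B/2]$. The first lemma follows the method of Robins and Ritov (1997).

**Lemma 7.4.** *Let $Q_1$ and $Q_2$ be distributions on $I$ whose means differ by $\Omega>0$. Suppose that either $\chi^2(Q_1*G,Q_2*G)\le1/(50n)$, or the total variation distance between $Q_1*G$ and $Q_2*G$ is at most $\eta/10$. Then $\Omega/4$ is a lower bound at $G$.*

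PROOF. Divide $[0,1]$ into $J$ equal cells. Under hypothesis $j$, draw the values of $m$ on the cells independently from $Q_j$. As $J\to\infty$, with probability tending to one, the $\mathbf x_i$ fall in distinct cells and $\theta$ is within $\Omega/4$ of the mean of $Q_j$. Given covariates in distinct cells, the responses are i.i.d. with law $Q_j*G$.

In the first case, the two product laws are at total variation distance at most $\frac12(e^{1/50}-1)^{1/2}<0.1$.

In the second case, under hypothesis 1, pass each response through a maximal coupling from $Q_1*G$ to $Q_2*G$. Make the resulting replacements if there are at most $\eta n$ of them. By Markov's inequality this fails with probability at most $0.1$.

In both cases the laws of the data are within $0.1+o(1)$ of each other. So under one of the hypotheses, any estimator misses the mean of $Q_j$ by at least $\Omega/2$ with probability at least $0.45-o(1)$. Take $J$ large and fix a suitable realization of $m$. □

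Two-point laws on $\{-B/2,B/2\}$ with weights close to $1/2$ show that $c\,u_n$ is a lower bound at every $G$.

For the logarithmic factors we use duality, as in Donoho and Liu (1991) and Polyanskiy and Wu (2019). From now on $g$ denotes a generic element of either $C_0(\mathbb R)$ or $L^2(G)$, and $\|g\|_*$ is its norm. Write $\mathcal Kg(x)=E\,g(x+\epsilon)$. In the cases used below, $\mathcal K$ maps the space into $C(I)$. Put

$$\Omega(u)=\inf_g\Big\{\sup_{x\in I}|\mathcal Kg(x)-x|+u\|g\|_*\Big\}.$$

**Lemma 7.5.** *For the space $L^2(G)$, $\Omega(1/(10\sqrt n))/4$ is a lower bound at $G$. For the space $C_0(\mathbb R)$, so is $\Omega(\eta/5)/4$.*

PROOF. The map $f\mapsto\inf_g\{\|f-\mathcal Kg\|_{C(I)}+u\|g\|_*\}$ is a seminorm on $C(I)$. By the Hahn–Banach theorem there is a signed measure $\nu$ on $I$ such that

$$|\nu|(I)\le1,\qquad\int x\,d\nu=\Omega(u),\qquad\Big|\int g\,d(\nu*G)\Big|\le u\|g\|_*\ \text{ for all }g.$$

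Replacing $\nu$ by $(\nu-\check\nu)/2$ preserves these properties. Its positive and negative parts $\nu^\pm$ then have a common mass $\beta\le1/2$.

Put $Q_{1,2}=\nu^\pm+(1-\beta)\Delta_0$. Then $Q_1-Q_2=\nu$ and $Q_2*G\ge G/2$. In the $L^2$ case, $\chi^2(Q_1*G,Q_2*G)\le2u^2$. In the other case, the total variation distance is at most $u/2$. Apply Lemma 7.4. □

The last lemma says that a score which is almost unbiased on $I$ must grow linearly over a much longer interval.

**Lemma 7.6.** *Let $f$ be analytic, with $|f|\le\sqrt u$ on $I$. Assume one of the following.*

*a) For some $b'\ge1$, $L\asymp\ell(u)^{1/b'}$, and $f$ is entire with $|f(z)|\le CL\exp(C|z|^{b'})$.*

*b) $L\asymp\log\log(1/u)$, and $|f(z)|\le CL(1+|z|)^C$ on a fixed strip $|\mathrm{Im}\,z|\le y_0$.*

*Then there is $c>0$ such that $|f|\le1$ on $[-cL,cL]$ for all small $u$. Both $c$ and the threshold on $u$ depend only on $B$ and the constants in the assumption.*

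PROOF. a) Consider $f(B(s+1/s)/4)$ on the annulus $1\le|s|\le2r_0$, where $r_0=4cL/B$. The inner circle is mapped onto $I$, and the outer circle into $\{|z|\le3cL\}$. Every $x\in[-cL,cL]$ is the image of a point with $1\le|s|\le r_0$. Hadamard's three circles theorem gives

$$\log|f(x)|\le-\frac{\log2}{2\log(2r_0)}\log(1/u)+C(3cL)^{b'}+\log(CL).$$

Since $\log(1/u)/\log L\asymp L^{b'}$, the right side is negative if $c$ is small and then $u$ is small.

b) Consider the rectangle $|\mathrm{Re}\,z|<L$, $|\mathrm{Im}\,z|<y_0$, slit along $I$. Apply Harnack's inequality along a chain of discs. It shows that the harmonic measure of $I$ at a real point $x\notin I$ with $|x|\le L/2$ is at least $c_1e^{-C_1|x|}$. The two-constants theorem gives, for $|x|\le cL$,

$$\log|f(x)|\le-\tfrac12c_1e^{-C_1cL}\log(1/u)+C\log L .$$

Choose $c\le 1/2$ so that $C_1cL\le\frac12\log\log(1/u)$. The right side is then negative for small $u$. □

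PROOF OF THEOREM 5.2. If $\sum_j1/\tau_j<\infty$, then $\rho_n(G)\asymp u_n$, and the two-point bound suffices. Assume **A5**, and put $L=\Lambda_G(u)$. We show that, for small $u$,

$$\Omega(u)\ge c\,uL\ \text{ for }C_0(\mathbb R),\qquad\Omega(u)\ge c\,u\,v(L)\ \text{ for }L^2(G)\text{ if }E\epsilon^2=\infty. \tag{9}$$

The theorem then follows from Lemma 7.5 and the monotonicity of $\Lambda_G$ and $v$. When the variance is finite, $v$ is bounded and the two-point bound replaces the second inequality.

*Bounds on the density.* If $b>1$, put $b'=b/(b-1)$. Fourier inversion shows that $\gamma$ is entire, with $|\gamma(z)|\le C\exp(CY^{b'})$ for $|\mathrm{Im}\,z|\le Y$. If $b=1$, then $\gamma$ is analytic and bounded on $|\mathrm{Im}\,z|\le Y$ for some fixed $Y>0$.

On the segment $[x-Y,x+Y]$ we have $\gamma\le C(1+Y)^{1+a}(1+|x|)^{-1-a}$. Consider the two half-discs having this segment as diameter. At $x+iy$ with $|y|\le c_aY$, the diameter has harmonic measure at least $(1+3a/4)/(1+a)$, where $c_a>0$ depends only on $a$. The two-constants theorem yields

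$$|\gamma(x+iy)|\le M(y)\,(1+|x|)^{-1-3a/4}.$$

Here $M(y)=C\exp(C|y|^{b'})$ if $b>1$, and $M$ is constant on a fixed strip if $b=1$.

Thus $\mathcal Kg(z)=\int g(y)\gamma(y-z)\,dy$ is analytic, and

$$|\mathcal Kg(z)|\le C\|g\|_*\,M(\mathrm{Im}\,z)\,(1+|z|)^{(1+a)/2}.$$

For $C_0(\mathbb R)$ this is immediate. For $L^2(G)$ it follows from the Cauchy–Schwarz inequality, since the lower bound on $\gamma$ gives

$$\int\frac{(1+|y-x|)^{-2-3a/2}}{\gamma(y)}\,dy\le C(1+|x|)^{1+a}.$$

*Proof of (9).* Since $v(L)\le2L$, we need only consider those $g$ for which the expression defining $\Omega(u)$ is at most $uL$. Then $\|g\|_*\le L$, and $f(z)=\mathcal Kg(z)-z$ satisfies $|f|\le uL\le\sqrt u$ on $I$. By (5) and Lemma 7.6,

$$|\mathcal Kg(x)|\ge|x|-1\qquad\text{for }|x|\le cL. \tag{10}$$

In the case of $C_0(\mathbb R)$ this gives $\|g\|_*\ge cL-1$.

In the case of $L^2(G)$, we have $\gamma\asymp(1+|y|)^{-1-a}$ with $a\le2$, which implies $\gamma*\gamma\le C\gamma$. By Jensen's inequality and (10),

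$$C\|g\|_*^2\ge\int g^2\,d(G*G)\ge\int(\mathcal Kg)^2dG\ge\frac12\int_{|x|\le cL}x^2\,dG-1\ge c\,v(L)^2 .$$

This proves (9). □

PROOF OF THEOREM 4.3. Let $\gamma_0$ be the density proportional to $(sy-\sin sy)/(sy)^3$. Choose $s$ so large that $\gamma_0$ has mass at most $1/8$ outside $[-\sigma,\sigma]$. This function is even and entire. It satisfies $\gamma_0(y)\asymp(1+y^2)^{-1}$ on the real line, and $|\gamma_0(z)|\le Ce^{s|\mathrm{Im}\,z|}/(1+|z|^2)$ everywhere. Hence

$$|\gamma_0(y-z)|\le Ce^{C|z|}\gamma_0(y),\qquad y\in\mathbb R,\ z\in\mathbb C. \tag{11}$$

If $\eta\le n^{-1/2}$, take $u=1/(10\sqrt n)$ and the space $L^2(G)$. Otherwise take $u=\eta/5$ and the space $C_0(\mathbb R)$. In both cases $u\asymp u_n$. Put $L=\ell(u)$, let $\mathcal C_L$ be the centered Cauchy law with scale $L$, and define

$$G=\gamma_0*\big(\tfrac78\Delta_0+\tfrac18\mathcal C_L\big).$$

Then $G$ is symmetric and $P(|\epsilon|>\sigma)\le1/4$. Its density inherits (11) with the same constants. So, for either norm, $\mathcal Kg$ is entire and $|\mathcal Kg(z)|\le C\|g\|_*e^{C|z|}$.

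As in the previous proof, we need only consider those $g$ for which the expression defining $\Omega(u)$ is at most $uL$. For them, Lemma 7.6 a) with $b'=1$ gives (10). In the case of $C_0(\mathbb R)$ it follows that $\|g\|_*\ge cL-1$.

In the case of $L^2(G)$, note that $\mathcal C_L*\mathcal C_L=\mathcal C_{2L}\le2\mathcal C_L$, so that $G*\mathcal C_L\le9G$. Therefore

$$9\|g\|_*^2\ge\int(\mathcal Kg)^2d\mathcal C_L\ge\frac12\int_{|x|\le cL}x^2\,d\mathcal C_L-1\ge cL^2 .$$

In both cases $\Omega(u)\ge c\,u\,\ell(u)$, and Lemma 7.5 completes the proof. □
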